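# Permanent False Links in Fixed-Rate Hebbian Learning of Noisy-Or Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Hebbian method of Peng and Zhou learns the structure of a noisy-or network by letting the weights of false links decay. This paper asks which of those weights actually tend to zero. We consider independent, fully observed cases, a known node order, and a fixed learning rate that is sufficiently small for the given network. The almost sure fate of each link, apart from ties, is determined by an explicit quadratic program. Some false links are never forgotten. In one network with two roots and $n$ leaves, all $n(n-1)/2$ false links are retained. For singly connected graphs, two-layer graphs, and graphs of in-degree at most two, we characterize the graphs that are learned exactly for all parameter values. Finally, we give a one-line change to the rule, independent of the network, under which every false weight vanishes exponentially fast and every true link is retained.

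## 1 Introduction

A learner that follows a stream of cases with a fixed learning rate never stops adjusting its parameters. Its estimates of the true causal strengths fluctuate forever. It may nevertheless settle on a structure, because a weight that is updated multiplicatively can converge to zero in spite of the noise.

Peng and Zhou [12] proposed such a learner for noisy-or networks. In their experiments the false weights declined toward zero, whereas some of those of an additive gradient rule kept oscillating. They attributed the difference to competition among the candidate parents of a node. Their analysis of the link rule treats learning in epochs, and it does not say whether competition removes every false link from a sequential learner.

Their method is an instance of what is now called online EM [3,11]. The usual convergence theory of online EM concerns decreasing rates. For fixed rates, bias and variance expansions are known in strongly convex problems [5], but a small bias does not tell whether a weight converges to zero. Noise-driven collapse of weights has been proved in diffusion models of gradient descent, either locally [4] or under a condition on the design [13]. Mathematical ecology provides general criteria for extinction [2,9], expressed through growth rates that must be computed for each model.

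In this paper we compute those rates for the original discrete rule and obtain three results. Each holds for every sufficiently small fixed learning rate $\alpha$.

1. A false link that can be active while all true parents are off decays at an exponential rate of order $\alpha$. The other false links are governed by a quadratic program. Except in a tie, each either decays at a rate of order $\alpha^2$ or is retained forever. A retained false weight averages order $\alpha$, but it exceeds every cut-off below 1 infinitely often.
2. A simple graph condition is necessary for exact learning at all parameter values. It is also sufficient for singly connected graphs, two-layer graphs, and graphs of in-degree at most two. The Alarm graph used in [12] violates it.
3. A slight damping of small weights gives exact learning on every network.

Section 2 describes the model and Section 3 contains the analysis. Section 4 works out examples, Section 5 compares the results with earlier work, and Section 6 concludes.

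## 2 Noisy-Or Networks and the Learning Rules

The nodes of the target network are listed in a known causal precedence order. All root priors and link strengths lie in $(0,1)$, and there are no leaks. To generate a case, switch on each root with its prior probability and open each link with probability equal to its strength, all independently. A node is on when an open path reaches it from a root that is on. Cases are independent and fully observed.

The links entering different nodes are learned separately, so we fix a non-root node $j$. Let $Z$ be its value, $V=(V_1,\dots,V_d)$ the values of its predecessors, and $S$ its parent set. Put $p_i=P(V_i=1)$. Let $c_i$ be the strength of $i\to j$, with $c_i=0$ for $i\notin S$. Then $P(Z=1\mid V)=F_c(V)$, where

$$F_y(v)=1-\prod_i(1-y_iv_i).$$

The learner keeps numbers $x_i,w_i$ and uses $y_i=w_i/x_i$ as the weight of $i\to j$. Initially $0<w_i<x_i\le1$. With primes denoting updated values, the rules of [12] are

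$$x_i'=(1-\alpha)x_i+\alpha V_i,\qquad w_i'=(1-\alpha)w_i+\alpha V_iZ\,\frac{y_i}{F_y(V)}.\tag{1}$$

We read $Z/F_y(V)$ as $0$ when $Z=0$. Equivalently,

$$y_i'=y_i(1+\gamma_i\xi),\qquad \gamma_i=\frac{\alpha V_i}{x_i'},\qquad \xi=\frac{Z}{F_y(V)}-1.\tag{2}$$

We also introduce a *damped rule*, which multiplies $w_i'$ in Eq. (1) by

$$1-\alpha^{3/2}\chi(y_i),\qquad \chi(y)=\max(0,\,1-\alpha^{-1/4}y).\tag{3}$$

A link is *forgotten* if $y_i(t)\to0$. It is *retained* if the running average of $y_i(t)$ has a positive lower limit. A network is *learned exactly* if, for all sufficiently small $\alpha$, almost surely every false link is forgotten and every true link is retained.

A set of nodes *shadows* $i$ if it meets every directed path from a root to $i$. Equivalently, $i$ cannot be on while the whole set is off. A non-parent $i$ is called *shadowed* if $S$ shadows it, and *exposed* otherwise. Thus $i$ is exposed exactly when

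$$\varepsilon_i=P(V_S=0\mid V_i=1)>0.$$

Let $N$ be the set of shadowed non-parents, and let $I=S\cup N$.

For a path from a root to $i$, the value of $V$ in which exactly the nodes of that path are on has positive probability. We call it a *path case* of $i$. One path case for each $i$ gives a triangular matrix with unit diagonal. Hence $V_1,\dots,V_d$ are linearly independent random variables.

## 3 The Fate of False Links

### 3.1 Growth Rates of the Weights

Let $\Omega$ be the set of states $(x,y)\in(0,1]^d\times[0,1)^d$ such that $F_y(v)>0$ for every possible $v$ with $v_S\ne0$. Either rule defines a Markov chain on $\Omega$. The update is continuous for each input and preserves the set of positive weights.

Let $\Delta_i$ be the logarithm of the factor by which an update multiplies $y_i$. By Eqs. (2) and (3), it is defined even when $y_i=0$. For an invariant probability measure $\nu$ on $\Omega$, define

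$$\ell_i(x,y)=E[\Delta_i\mid x,y],\qquad \lambda_i(\nu)=\int\ell_i\,d\nu .$$

If $\nu$ is ergodic, the set $J(\nu)$ of positive weights is $\nu$-almost surely constant. We call an ergodic $\nu$ *regular* if $S\subseteq J(\nu)$.

From now on $\alpha$ is sufficiently small. Positive constants $C,\kappa$ may change from line to line. These constants, and the bounds implicit in $O(\cdot)$ and $o(\cdot)$ as $\alpha\to0$, depend only on the network. The three lemmas below are proved in the Appendix.

**Lemma 1:** Under either rule, $\lambda_i(\nu)=0$ whenever $\nu$ is ergodic and $i\in J(\nu)$. Almost surely, every sequence of times tending to infinity has a subsequence along which the empirical distribution of the states converges weakly to an invariant $\nu$, and $t^{-1}\log y_i(t)\to\lambda_i(\nu)$ for all $i$.

We call such a $\nu$ a *limit measure*. Since $y_i<1$, every limit measure satisfies

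$$\lambda_i(\nu)\le0\quad\text{for all }i.\tag{4}$$

**Lemma 2:** Put $s_k^*=-\log(1-c_k)$. Under either rule, every invariant $\nu$ satisfies

$$\sum_{k\in S}p_ks_k^*\lambda_k(\nu)\ \ge\ \kappa\alpha\int|y-c|^2d\nu-C\alpha^2.\tag{5}$$

If $\nu$ is regular, then $\int|y-c|^2d\nu=O(\alpha)$, each exposed $i$ has $\lambda_i(\nu)=-\alpha\varepsilon_i+O(\alpha^{3/2})$, and $J(\nu)\subseteq I$.

The left side of Eq. (5) vanishes for a regular measure. It is positive for every other ergodic measure, since then $|y-c|\ge\min_{k\in S}c_k$. It is nonpositive for a limit measure by Eq. (4). Therefore *almost every ergodic component of a limit measure is regular*.

For a shadowed link the growth rate has no term of order $\alpha$, and we need the next term. Put $h=(1-F_c(V))/F_c(V)$ when $V_S\neq0$, and $h=0$ otherwise. Write $\langle f,g\rangle=E[hfg]$. For $i,k\in I$ define

$$H_{ik}=\langle V_i,V_k\rangle,\qquad \bar h_i=E[h\mid V_i=1],\qquad D_k=\frac{c_k}{(1-c_k)p_k},$$

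$$\varphi=h\sum_{k\in S}D_kV_k,\qquad b_i=\tfrac12\big(\langle V_i,\varphi\rangle-\bar h_i\big).$$

The matrix $H$ is positive definite, because the $V_i$ are linearly independent and $V_I=0$ whenever $h=0$.

**Lemma 3:** Let $\nu$ be regular for the original rule. Define $z\in\mathbb R^I$ by $\int y_i\,d\nu=c_i+\alpha(1-c_i)z_i$. Then $z=O(1)$ and

$$p_i\lambda_i(\nu)=\alpha^2(b-Hz)_i+o(\alpha^2),\qquad i\in I.\tag{6}$$

### 3.2 The Learned Graph

Let $\theta\in\mathbb R^I$ be the unique solution of

$$\text{minimize }\ \tfrac12z^{\mathsf T}Hz-b\cdot z\quad\text{subject to }z_i\ge0\ \ (i\in N),\tag{7}$$

and put $a=H\theta-b$. The optimality conditions give $a_k=0$ for $k\in S$, and $a_i\ge0$, $a_i\theta_i=0$ for $i\in N$.

**Theorem 1:** Run the original rule with a sufficiently small fixed $\alpha$ from any initial state with $0<w_i<x_i\le1$. Almost surely the following hold.

(a) If $i$ is exposed, every limit point of $t^{-1}\log y_i(t)$ is $-\alpha\varepsilon_i+O(\alpha^{3/2})$.

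(b) If $i\in N$, every limit point of $t^{-1}\log y_i(t)$ is $-\alpha^2a_i/p_i+o(\alpha^2)$.

(c) If $i\in I$, every limit point of the running average of $y_i$ is $c_i+\alpha(1-c_i)\theta_i+o(\alpha)$.

(d) If $i\in N$ and $\theta_i>0$, then $\limsup_t y_i(t)=1$.

In particular, true links are retained and exposed links are forgotten. A shadowed link is forgotten if $a_i>0$ and retained if $\theta_i>0$. Its fate is left undecided only in the tie $a_i=\theta_i=0$.

**Proof:** Part (a) follows from Lemmas 1 and 2, since limit measures are mixtures of regular measures.

Let $N^+=\{i\in N:\theta_i>0\}$ and

$$\Lambda(\nu)=\alpha^{-2}\sum_{i\in N^+}\theta_ip_i\lambda_i(\nu).$$

Suppose $\nu$ is regular. For each $i\in I$, either $\lambda_i(\nu)=0$ or $z_i=0$, and $\lambda_k(\nu)=0$ for $k\in S$. By Eq. (6) and $a\cdot\theta=0$,

$$\Lambda(\nu)=\alpha^{-2}\sum_{i\in I}(\theta_i-z_i)p_i\lambda_i(\nu)=(\theta-z)^{\mathsf T}H(\theta-z)+a\cdot z+o(1).$$

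Here $a\cdot z\ge0$. If some $i\in N^+$ is absent from $J(\nu)$, then $|\theta-z|\ge\theta_i$, so $\Lambda(\nu)>0$. Otherwise $\Lambda(\nu)=0$ exactly, which forces $z=\theta+o(1)$.

A limit measure has $\Lambda\le0$ by Eq. (4). Almost all its ergodic components are therefore of the second kind. Substituting $z=\theta+o(1)$ in Lemma 3 and integrating over the components gives (b) and (c). Part (d) is proved in the Appendix. $\square$

Whether any false link is retained can be tested one link at a time. For $i\in N$ put

$$r_i=b_i-H_{iS}H_{SS}^{-1}b_S .$$

The solution of Eq. (7) has $\theta_N=0$ if and only if all $r_i\le0$, and then $a_i=-r_i$. Thus *all false links into $j$ are forgotten if every $r_i<0$, and some false link into $j$ is retained if some $r_i>0$.*

It is convenient to set $g=\varphi-2(H_{SS}^{-1}b_S)\cdot V_S$. This is a function of $V_S$, and

$$\langle V_k,g\rangle=\bar h_k\quad(k\in S),\qquad 2r_i=\langle V_i,g\rangle-\bar h_i\quad(i\in N).\tag{8}$$

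Equation (8) explains the phenomenon. Multiplicative noise lowers the logarithmic growth of each weight, at a cost measured by $\bar h_i$. The true weights settle where their expected gains cancel their costs. A false link that accompanies two different parents can collect both gains while paying only one cost.

### 3.3 Conditions on the Graph

**Theorem 2:** Fix the graph, the node order, and a node $i\in N$.

(a) If no single parent of $j$ shadows $i$, then $r_i>0$ on a nonempty open set of parameter values.

(b) Suppose a parent $k$ shadows $i$. Then $r_i<0$ if $V_i$ is conditionally independent of $V_S$ given $V_k$, or if $|S|\le2$.

**Proof:** (a) Let $T$ be the set of parents that have a path to $i$ containing no other parent. The last parent on any path from a root to $i$ belongs to $T$. Let $k$ be the earliest member of $T$. Since $k$ does not shadow $i$, some member of $T$ can be reached from a root without passing through $k$. Let $l$ be the earliest such member, and let $R$ be such a path to $l$.

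Choose paths from $k$ and from $l$ to $i$ that contain no other parents. Let $Q$ consist of their nodes other than $k$ and $l$. The path $R$ avoids $Q$. Otherwise we could follow $R$ to $Q$ and continue to $i$, and the last parent on this route would contradict the choice of $l$.

Give strength 1 to the links of the two chosen paths, and strength 0 to all other links entering $Q$. Then

$$V_i=V_k+V_l-V_kV_l.$$

Give a small strength $\eta$ to all links entering $k$ or $l$. If either node is a root, give it prior $\eta$. Fix all other parameters in $(0,1)$. Then $P(V_kV_l=1)=O(\eta^2)$.

Every node can still be reached from a root along links of positive strength. If such a path passes through both $k$ and $l$, replace its initial part by $R$. Each parent therefore has a path for which, with probability at least $\kappa\eta$, the parents that are on are exactly those on the path. By triangularity, the least eigenvalue of $H_{SS}$ is at least $\kappa\eta$.

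The definitions now give $\varphi=O(1/\eta)$ and $E\varphi=O(1)$. Hence $b_S=O(1)$ and $g=O(1/\eta)$. By Eq. (8), $\langle V_i,g\rangle=\bar h_k+\bar h_l+O(\eta)$. Also

$$\bar h_i\le\frac{p_k\bar h_k+p_l\bar h_l}{p_i}\le\max(\bar h_k,\bar h_l)+O(\eta).$$

Thus $2r_i\ge\min(\bar h_k,\bar h_l)-O(\eta)$. This is positive for small $\eta$, because $h$ is bounded below on $V_S\ne0$. Since $H_{SS}$ is nonsingular, $r_i$ is continuous at this parameter point. It stays positive when the strengths 0 and 1 are moved slightly into $(0,1)$.

(b) We have $V_i\le V_k$ and $p_i<p_k$. Under conditional independence, $E[V_i\mid V_S]=(p_i/p_k)V_k$ and $\bar h_i=\bar h_k$, so

$$2r_i=-(1-p_i/p_k)\bar h_k<0.\tag{9}$$

It remains to treat $S=\{k,l\}$. Index the values of $(V_k,V_l)$ by $10,01,11$. Let $\mu_{10},\mu_{01},\mu_{11}$ be their probabilities, and put $W_{10}=\mu_{10}h_{10}$, and similarly for the others. Let $X=\langle V_kV_l,g\rangle=W_{11}g_{11}$. If $\mu_{10}$ or $\mu_{01}$ is zero, Eq. (8) gives $X=h_{11}$. Otherwise

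$$W_{10}g_{10}=\bar h_k-X,\qquad W_{01}g_{01}=\bar h_l-X.$$

Since $g-\varphi$ is linear,

$$g_{11}-g_{10}-g_{01}=\frac{h_{11}/h_{10}-1}{p_k}+\frac{h_{11}/h_{01}-1}{p_l}.$$

Substituting $\bar h_k=(W_{10}+W_{11})/p_k$ and $\bar h_l=(W_{01}+W_{11})/p_l$ and solving gives

$$X=h_{11}\,\frac{W_{10}^{-1}+W_{01}^{-1}}{W_{10}^{-1}+W_{01}^{-1}+W_{11}^{-1}}.\tag{10}$$

In all cases $X\le h_{11}$.

Let $\rho_0=P(V_i=1\mid10)$, taken as zero if $\mu_{10}=0$, and let $\rho_1=P(V_i=1\mid11)$. Condition on all roots and on all links that lie on no path from $k$ to $i$. This determines $V_k$. If $V_k=1$, both $V_i$ and $V_l$ are increasing functions of the remaining links, and the conditional mean of $V_i$ is $p_i/p_k$. Increasing functions of independent variables are nonnegatively correlated (Harris's inequality [8]). Hence $\rho_1\ge p_i/p_k\ge\rho_0$, and

$$\begin{aligned}2r_i&=\rho_0\bar h_k+(\rho_1-\rho_0)X-\bar h_i\\&\le-(1-\rho_1)h_{11}-\rho_0\mu_{10}(h_{10}-h_{11})\Big(\frac1{p_i}-\frac1{p_k}\Big).\end{aligned}$$

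Both terms are nonpositive. If $l$ precedes $i$, closing the links into $i$ shows that $\rho_1<1$. If $i$ precedes $l$, a path case of $i$ shows that $\rho_0\mu_{10}>0$. Thus $r_i<0$. $\square$

A graph is *singly connected* if it has no undirected cycle, and *two-layer* if all its links start at roots.

**Corollary:** Fix an ordered graph that is singly connected, two-layer, or of in-degree at most two. The original rule learns it exactly for all parameter values if and only if, for every $j$, each shadowed non-parent is shadowed by a single parent of $j$. Singly connected graphs always satisfy this condition.

**Proof:** Necessity is Theorem 2(a) and holds for all graphs. For in-degree at most two, sufficiency is Theorem 2(b).

In a two-layer graph, a node shadowed by $k$ has $k$ as its only parent, so Eq. (9) applies.

In a singly connected graph, the parents of $j$ lie in different components of the graph on the predecessors of $j$, and these components are independent. A shadowed node is therefore shadowed by the one parent in its component. Equation (9) applies again. $\square$

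### 3.4 Exact Learning With the Damped Rule

**Theorem 3:** Every network is learned exactly by the damped rule. More precisely, for every sufficiently small fixed $\alpha$, almost surely:

(a) Theorem 1(a) holds for exposed links.

(b) For $i\in N$, every limit point of $t^{-1}\log y_i(t)$ is $-\alpha^{3/2}+O(\alpha^{7/4})$.

(c) Every limit point of the running average of $|y-c|^2$ is $O(\alpha)$.

**Proof:** Parts (a) and (c) follow from Lemmas 1 and 2, and (c) implies that true links are retained. For (b) it suffices to compute $\lambda_i(\nu)$ for regular $\nu$.

Since $\int|y-c|^2d\nu=O(\alpha)$, we have $\int\chi(y_k)d\nu=O(\alpha)$ for $k\in S$. For $i\in N$,

$$1\ge\int\chi(y_i)d\nu\ge1-\alpha^{-1/4}\int y_i\,d\nu=1-O(\alpha^{1/4}).$$

Put $\bar e_i=\int\log\frac{1-c_i}{1-y_i}\,d\nu$. Equation (15) of the Appendix then gives, for $i\in I$,

$$p_i\lambda_i(\nu)/\alpha=-(H\bar e)_i-p_i\alpha^{1/2}\mathbf 1_{\{i\in N\}}+O(\alpha^{3/4}).$$

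Multiply by $\bar e_i$ and sum over $I$. We have $\bar e_i\lambda_i(\nu)=0$ on $I$ and $\bar e_i\ge0$ on $N$. Hence $\bar e^{\mathsf T}H\bar e\le C\alpha^{3/4}|\bar e|$, so $\bar e=O(\alpha^{3/4})$. Substituting this back proves (b). $\square$

## 4 Examples

The following exact calculations concern the original rule.

*The four-node network of [12].* Its links are $1\to2$, $1\to3$, $2\to4$ and $3\to4$. The indirect association $1\to4$ is exposed and has leading exponent $-\alpha(1-c_{12})(1-c_{13})$. The spurious association $2\to3$ is shadowed by node 1. By Eq. (9), its leading exponent is

$$-\frac{\alpha^2}{2}\,\frac{1-c_{13}}{c_{13}}\Big(\frac1{p_2}-\frac1{p_1}\Big).$$

Both kinds of false association discussed in [12] are forgotten here, though on different time scales.

*A network in which no false link is forgotten.* Take two roots $k,l$ with priors $1/2$. Join each to all of $n\ge2$ leaves by links of strength $3/4$. For a leaf $j$, every earlier leaf $i$ is shadowed. We find

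$$h_{10}=h_{01}=\tfrac13,\quad h_{11}=\tfrac1{15},\quad \bar h_k=\bar h_l=\tfrac15,\quad \bar h_i=\tfrac3{13}.$$

Equation (10), which involves only the two parents, gives $X=2/105$. Since $E[V_i\mid V_S]=\frac34(V_k+V_l)-\frac9{16}V_kV_l$,

$$2r_i=\frac3{10}-\frac3{280}-\frac3{13}=\frac{213}{3640}>0.$$

Thus $\theta_N\ne0$. The solution of Eq. (7) is unique, hence symmetric in the earlier leaves, so all its coordinates in $N$ are positive. The target has $2n$ links, and the learner also retains all $n(n-1)/2$ false ones. For $n=2$ we get $\theta_i=2272/2795$, so the false weight averages about $0.81\alpha$.

*The Alarm graph.* In this graph [1], stroke volume and left ventricular end-diastolic volume have the same two parents, both of them roots. Whichever of the two nodes comes first is shadowed by the pair of roots and by neither root alone. By Theorem 2(a), every causal order admits an open set of parameters for which a false link is retained.

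*The limit of the graph condition.* Take links $k\to i$, $i\to l$, $i\to l'$ of strength $1/2$, and let $S=\{k,l,l'\}$. The condition of the Corollary holds. As $c_l,c_{l'}\to0$, the function $h$ becomes constant on $V_k=1$ and $g$ becomes linear. The least squares projection of $V_i$ on $V_S$ is $\frac14V_k+\frac12V_l+\frac12V_{l'}$, so Eq. (8) gives

$$2r_i\to\frac{1-c_k}{4c_k}>0.$$

The condition is therefore not sufficient for general graphs of in-degree three.

## 5 Comparisons With Related Work

The closest result is that of Pillaud-Vivien, Reygner and Flammarion [13], who relate a diffusion model of gradient descent with label noise to a weighted Lasso. Under a domination condition and for small noise, they prove exponential decay outside the true support. Our condition $r_i<0$ is the analogue of theirs, and of the irrepresentable condition for the Lasso [14]. In their model the drift of the logarithms is exactly affine. Here the affine law (6) appears only at second order and depends on the fluctuations of the true weights. Theorem 1 treats the discrete algorithm itself, and it identifies the surviving false coordinates when the condition fails. Chen et al. [4] give local conditions for noise-driven collapse in diffusion models, whereas Theorems 1 and 3 hold almost surely from every admissible initial state.

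The use of ergodic measures and their growth rates follows Benaïm and Schreiber [2]. Weighted sums of growth rates are due to Hofbauer [9], and the quadratic identity in the proof of Theorem 1 is the classical one for Lotka–Volterra systems [7]. We prove Lemma 1 because our logarithmic increments are unbounded, contrary to the assumptions of [2].

The function $B$ in the Appendix is a Bregman divergence of the kind used for mirror descent; see [10] for the connection with EM. The expansion of stationary moments follows the approach of [5], with additional work because the true parameter lies on the boundary. Penalizing only small weights, as in Eq. (3), is an idea from nonconcave variable selection [6].

## 6 Conclusions

Competition among candidate parents does not remove every false link. At small fixed rates, the outcome is determined, apart from ties, by a quadratic program that involves neither the rate nor the initial weights. The original rule learns every singly connected network exactly, but it can fail when two effects share two causes. The damped rule learns every network exactly with the same memory.

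Three questions remain. We have not decided the tie $a_i=\theta_i=0$. We have not given an explicit bound on how small $\alpha$ must be for a given network. The last example of Section 4 also shows that a characterization for all graphs needs conditions beyond that of the Corollary.

## Appendix

Let $M=M(x,y)$ be the largest of the numbers $1/x_i$, $1/(1-y_i)$ and $1/F_y(v)$, where $v$ ranges over possible values with $v_S\ne0$. Its sublevel sets are compact in $\Omega$. We write $O_*(f)$ for a quantity bounded in modulus by $CM^qf$, for some fixed $q$. From Eq. (2),

$$|\xi|\le M,\quad \gamma_i\le2\alpha M,\quad \frac1{2M}\le1-\gamma_i\le1+\gamma_i\xi\le M,\quad 1-y_i'\ge\frac1{2M^2}.$$

Thus $|\Delta_i|\le\log(4M)$ and $\Delta_i=O_*(\alpha)$, and all derivatives in the Taylor remainders below are $O_*(1)$. Put

$$\delta=y-c,\qquad \zeta=(x-p,\delta),\qquad s_i=-\log(1-y_i),\qquad e=s-s^*,$$

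where $s_i^*=0$ for $i\notin S$. Integrals are taken with respect to $\nu$.

**I. Proof of Lemma 1.** We first show that, for each fixed $q$ and all sufficiently small $\alpha$, every invariant measure satisfies

$$\int M^q\le C_q,\qquad \int|x-p|^q\le C_q\alpha^{q/2}.\tag{11}$$

In stationarity, $x_i$ is an exponentially weighted average of independent copies of $V_i$. The second bound thus follows from Hoeffding's inequality.

For the first, let $u$ be one of $x_i$, $x_i-w_i$, or $\sum_iv_iw_i$ with $v$ as in the definition of $M$. Let $G$ be, respectively, the event $\{V_i=1\}$, $\{V_i=1,Z=0\}$, or $\{V=v,Z=1\}$. Its probability $\pi$ is positive. Since $\max_iv_iy_i\le F_y(v)\le\sum_iv_iy_i$, either rule gives

$$u'\ge(1-2\alpha)u+\tfrac\alpha2\mathbf 1_G.$$

Moreover, $M$ is at most $d$ times the largest of the numbers $1/u$.

Extend the inputs to negative times and put $A_t=\frac\alpha2\sum_{n\ge0}(1-2\alpha)^n\mathbf 1_G(t-n)$. Then $u(t)\ge A_t$ in stationarity, and $u(t)\ge\min(1,u(0))A_t$ from any initial state.

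Cut the past into blocks of length $L=\lceil1/\alpha\rceil$. By Chernoff's bound, a block has fewer than $\pi L/2$ occurrences of $G$ with probability at most $\exp(-\pi L/8)$. Let $K\ge0$ count the consecutive blocks of this kind immediately before time $t$. For $\alpha\le1/4$,

$$A_t\ge\tfrac\pi4\,32^{-K-1},\qquad P(K\ge n)\le\exp(-\pi Ln/8).$$

So $EA_t^{-q}\le C_q$ for small $\alpha$, which proves Eq. (11).

The same comparison and the ergodic theorem show that the running averages of $M$ are almost surely bounded. The empirical distributions are therefore tight, and the continuous functions $\ell_i$ are uniformly integrable with respect to them. Their limits are invariant, by the martingale strong law applied to a countable determining family of bounded continuous functions. Since $\sup_tE\Delta_i(t)^2<\infty$, the same law shows that $t^{-1}\log y_i(t)$ differs from the running average of $\ell_i$ by a term tending to zero. This proves the second assertion.

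Finally, let $X_t$ be the stationary chain, and let $f$ be almost surely finite with $f(X_1)-f(X_0)$ integrable. Then this increment has mean zero. Indeed, its running average converges in $L^1$ by the ergodic theorem, and it equals $(f(X_t)-f(X_0))/t$, which tends to zero in probability. We refer to this fact as *stationarity*. Taking $f=\log y_i$ proves the first assertion. $\square$

**II. Proof of Lemma 2.** Let $U_i(y)=E[V_i\xi]$. Under either rule,

$$p_i\ell_i=\alpha U_i(y)+O_*(\alpha|x-p|+\alpha^{3/2}).\tag{12}$$

Since $F_y=1-\exp(-s\cdot V)$, the number $e\cdot V$ has the sign of $F_y-F_c$ and at least its modulus. Consequently

$$\sum_ie_iU_i=E\big[(e\cdot V)(F_c/F_y-1)\big]\le-E(F_y-F_c)^2\le-\kappa|\delta|^2,$$

where $F_c/F_y$ is read as $0$ on $V_S=0$. The last inequality holds near $c$ by linear independence of the $V_i$. It extends to $[0,1]^d$ by compactness, since equality of $F_y$ and $F_c$ on the path cases forces $y=c$. Using $e=O_*(|\delta|)$ and absorbing the cross terms into $\alpha|\delta|^2$, we obtain

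$$\sum_ip_ie_i\ell_i\le-\kappa\alpha|\delta|^2+O_*(\alpha|x-p|^2+\alpha^2).\tag{13}$$

The bounded function $\operatorname{Li}_2(y)=\sum_{n\ge1}y^n/n^2$ has derivative $-\log(1-y)$ with respect to $\log y$. Thus

$$\operatorname{Li}_2(y_i')-\operatorname{Li}_2(y_i)=s_i\Delta_i+O_*(\alpha^2).\tag{14}$$

Stationarity gives $\int s_i\ell_i=O(\alpha^2)$. Integrating Eq. (13) with the help of Eq. (11) now proves Eq. (5).

For regular $\nu$ the left side of Eq. (5) is zero, so $\int|\zeta|^2=O(\alpha)$. For exposed $i$ we have $U_i(y)=-p_i\varepsilon_i+O_*(|\delta|)$. Equation (12) then gives the stated growth rate. It is negative, so $i\notin J(\nu)$.

We record the expansion used in Theorem 3. Exposed weights vanish under a regular measure, and so $U_i=-(He)_i+O_*(|\delta|^2)$ for $i\in I$. Since $\zeta$ is bounded, Hölder's inequality gives $\int M^q|\zeta|^2\le C(\int|\zeta|^{8/3})^{3/4}=O(\alpha^{3/4})$. For the damped rule it follows that

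$$p_i\lambda_i(\nu)/\alpha=-(H\bar e)_i-p_i\alpha^{1/2}\int\chi(y_i)+O(\alpha^{3/4}),\qquad i\in I,\tag{15}$$

where $\bar e=\int e$. $\square$

**III. Proof of Lemma 3.** By Lemma 2, we may restrict all vectors to $I$.

*Step 1: higher moments.* Define

$$B(y)=\sum_ip_i\big(\operatorname{Li}_2(y_i)-\operatorname{Li}_2(c_i)\big)-\sum_{k\in S}p_ks_k^*\log(y_k/c_k).$$

Its $i$th partial derivative is $p_ie_i/y_i$. Its unique minimum is therefore $B(c)=0$, and near $c$ it is comparable to $|\delta_S|^2+|y_N|$. Hence $B_1=\min(B,1)$ satisfies $\kappa|\delta|^2\le B_1\le C|\delta|$.

By Eq. (14), the increment of $B$ is $\sum_ip_ie_i\Delta_i+O_*(\alpha^2)$, which is $O_*(\alpha|\delta|+\alpha^2)$. Apply stationarity to $\psi(B)$, where $\psi'(u)=\min(u,1)$. Since $\psi'$ is 1-Lipschitz, Eq. (13) gives

$$\kappa\alpha\int B_1|\delta|^2\le\int B_1\,O_*(\alpha|x-p|^2+\alpha^2)+\int O_*(\alpha^2|\delta|^2+\alpha^4).$$

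By the Cauchy–Schwarz inequality and Eq. (11), the right side is at most $C\alpha^2(\int|\delta|^2)^{1/2}+C\alpha^4=O(\alpha^{5/2})$. Therefore, using Hölder's inequality for the second bound,

$$\int|\zeta|^4=O(\alpha^{3/2}),\qquad \int M^q|\zeta|^3=O(\alpha^{9/8})=o(\alpha).\tag{16}$$

*Step 2: first moments.* On $V_S\ne0$,

$$F_c/F_y-1=-h(e\cdot V)+h(h+\tfrac12)(e\cdot V)^2+O_*(|\delta|^3),$$

and $E[\xi^2\mid V]=h+O_*(|\delta|)$. Also

$$\gamma_i=\frac{\alpha V_i}{p_i}\Big(1-\frac{x_i-p_i}{p_i}+O_*(|x-p|^2+\alpha)\Big).$$

Expanding $\log(1+\gamma_i\xi)$ to second order gives

$$\begin{aligned}\frac{p_i\ell_i}{\alpha}={}&-(He)_i+\frac{x_i-p_i}{p_i}(He)_i+E\big[V_ih(h+\tfrac12)(e\cdot V)^2\big]\\&-\frac{\alpha\bar h_i}2+O_*(|\zeta|^3+\alpha|\zeta|+\alpha^2).\end{aligned}\tag{17}$$

The remainder integrates to $o(\alpha)$. The quadratic terms integrate to $O(\alpha)$, because $e_i=\delta_i/(1-c_i)+O_*(|\delta|^2)$.

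Thus $(H\bar e)_i=O(\alpha)$ for $i\in J(\nu)$, while $\bar e_i=0$ outside $J(\nu)$. Every principal submatrix of $H$ is invertible, so $\bar e=O(\alpha)$. For $i\in N$ we have $0\le y_i\le e_i$, and hence

$$\int y_i^2\le\Big(\int y_i\Big)^{2/3}\Big(\int y_i^4\Big)^{1/3}=O(\alpha^{7/6}).$$

Every second moment of $(x-p,e)$ that involves a coordinate of $e_N$ is therefore $o(\alpha)$.

*Step 3: second moments.* For $k\in S$,

$$e_k'-e_k=\alpha D_kV_k\xi+O_*(\alpha|\zeta|+\alpha^2),$$

$$E[e_k'-e_k\mid x,y]=-\alpha D_k(He)_k+O_*(\alpha|\zeta|^2+\alpha^2).$$

Let $D=\operatorname{diag}(D_k)_{k\in S}$ and $\Sigma=\int e_Se_S^{\mathsf T}$. Stationarity for $e_Se_S^{\mathsf T}$, together with Eq. (16) and Step 2, gives

$$DH_{SS}\Sigma+\Sigma H_{SS}D=\alpha DH_{SS}D+o(\alpha).$$

The eigenvalues of $DH_{SS}$ are positive, so the left side is an invertible linear function of $\Sigma$. Hence $\Sigma=\alpha D/2+o(\alpha)$.

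Next, $x_i'-x_i=\alpha(V_i-x_i)$, and $E[(V_i-x_i)V_k\xi]=O_*(|\delta|)$ for $k\in S$. Stationarity for $(x_i-p_i)e_S$ gives

$$(\mathrm{Id}+DH_{SS})\int(x_i-p_i)e_S=o(\alpha).$$

So the second term of Eq. (17) integrates to $o(\alpha)$.

*Step 4: conclusion.* We have $\delta_i=(1-c_i)(e_i-e_i^2/2)+O_*(|\delta|^3)$, and $D_i=0$ on $N$. Therefore $\bar e_i=\alpha(z_i+D_i/4)+o(\alpha)$, and in particular $z=O(1)$. Integrating Eq. (17) gives

$$\frac{p_i\lambda_i(\nu)}{\alpha^2}=-(Hz)_i-\frac14\sum_{k\in S}H_{ik}D_k+\frac12\sum_{k\in S}D_kE\big[V_iV_kh(h+\tfrac12)\big]-\frac{\bar h_i}2+o(1).$$

The two sums combine to $\frac12\langle V_i,\varphi\rangle$, which proves Eq. (6). $\square$

**IV. Proof of Theorem 1(d).** By part (c), for every sufficiently small $\eta>0$ we have $y_i\ge\eta$ infinitely often. Let $v$ be a path case of $i$, and let $v^-$ be the same case with $i$ switched off. Both inputs $(V,Z)=(v^-,0)$ and $(V,Z)=(v,1)$ have positive probability.

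From a state with $y_i\ge\eta$, present the first input $n_1$ times and then the second $n_2$ times. The first block leaves $y_i$ unchanged and reduces the other weights on the path to at most $(1-\alpha)^{n_1}$. During the second block $y_i$ does not decrease, so $F_y(v)\ge\eta$ and those other weights stay at most $(1-\alpha)^{n_1}\eta^{-n_2}$.

Choose $n_2$ with $(1-\alpha)^{n_2}<\eta/2$. Then choose $n_1$ so large that $y_i/F_y(v)\ge1-\eta/2$ throughout the second block. In that block

$$y_i'=(1-\gamma_i)y_i+\gamma_i\,y_i/F_y(v),\qquad \gamma_i\ge\alpha,$$

so it ends with $y_i>1-\eta$. The input sequence has a fixed positive probability. By the conditional Borel–Cantelli lemma, $y_i>1-\eta$ infinitely often. Letting $\eta\to0$ along a sequence completes the proof. $\square$
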